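\documentclass[letterpaper,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{An elementary existence proof for unstable attractors
in networks of pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that all-to-all networks of oscillators with
delayed excitatory pulse coupling can have periodic orbits that are
both attracting and linearly unstable. One explicit inequality
suffices. For every size $N\geq3$ and every concave Mirollo--Strogatz
potential it holds on a nonempty open set of parameters. Under three
further inequalities almost every nearby trajectory leaves for good,
so that the orbit is remote from its own basin volume. At the
parameters of Timme, Wolf, and Geisel the first result covers all
$N\geq5$ and the second all $N\geq6$.
\end{abstract}

\maketitle

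An attractor in the sense of Milnor \cite{Milnor} has to collect a
positive volume of initial states, but these states need not lie near
it. Timme, Wolf, and Geisel \cite{TWG} discovered that networks of
pulse-coupled oscillators \cite{MS,EPG} exploit this freedom: without
any tuning of parameters, they have \textit{unstable attractors},
periodic orbits that attract from afar and repel nearby. For one
orbit of six oscillators these authors computed a five-dimensional
return map and its eigenvalues. They deduced remoteness from the basin
volume under the assumption that no homoclinic connection exists, and
supported it by simulations. Rigorous existence proofs followed, first
by Ashwin and Timme \cite{AT} and then, for all $N\geq3$, by Broer,
Efstathiou, and Subramanian \cite{BES1}.

In this Letter the existence theorem is obtained from two scalar
estimates. The orbit consists of a cluster and one further oscillator.
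It is unstable because the width of a perturbed cluster grows by at
least a fixed \textit{factor} in each cycle. It attracts because the
further oscillator, once its pulse has synchronized the cluster, gains
at least a fixed \textit{amount} on it in each cycle until it is
caught. We need no list of firing orders, no formula for a
multidimensional return map, and no Jacobian. A separate argument,
under additional inequalities, removes the assumption on homoclinic
connections. Our orbit differs from the one in \cite{TWG}, but all
conclusions apply to the very network analyzed there. The numerical
finding of \cite{TWG} that basins of unstable attractors fill nearly
all of state space in large networks is not proved here.

The model has $N=n+1\geq3$ oscillators, a delay $\tau>0$, a coupling
strength $0<\eps<1$, and a potential $U\in C^{2}[0,1]$ with $U'>0$,
$U''<0$, $U(0)=0$, $U(1)=1$. Each phase $\phi_{i}$ grows at unit speed.
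On reaching $1$ the oscillator \textit{fires}: it is reset to $0$ and
emits a pulse, which arrives at all other oscillators a time $\tau$
later. A pulse moves a phase $\phi$ to
\begin{equation}
H(\phi)=\begin{cases}
U^{-1}(U(\phi)+\eps/n), & \phi\leq1-w,\\
1, & \phi\geq1-w,
\end{cases}
\end{equation}
where $w=1-U^{-1}(1-\eps/n)$. Simultaneous pulses are all applied
before any reset, so $k$ of them act by the $k$th iterate $H_{k}$. A
state consists of the phases and the pulses in transit. We call it
\textit{quiet} if no pulse is in transit. Initial states are taken to
be quiet, and volume means Lebesgue measure on their phases.

Concavity enters through one fact. On $[0,1-w]$ the slope
$H'(\phi)=U'(\phi)/U'(H(\phi))$ has a minimum $\mu>1$, so that
\begin{equation}
\label{expand}
H(\psi)-H(\phi)\geq\mu(\psi-\phi),\qquad 0\leq\phi\leq\psi\leq1-w.
\end{equation}
In particular the jump $H(\phi)-\phi$ increases on this interval, up
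to the value $w$. For $\phi,t\geq0$ it follows that
\begin{equation}
\label{late}
H(\phi)\leq\phi+w,\quad H_{k}(\phi+t)\geq\min\{H_{k}(\phi)+t,1\}.
\end{equation}
Thus \textit{postponing a subthreshold pulse can only raise the final
phase}. An oscillator that starts at $\phi$ and receives $k$ pulses
during a time $t$ cannot fire if $H_{k}(\phi+t)<1$. If it does not
fire, it ends between $H_{k}(\phi)+t$ and $H_{k}(\phi+t)$. We use these
bounds freely.

We refer to the oscillators $1,\ldots,n$ as the \textit{cluster} and
to $x=\max_{k\leq n}\phi_{k}-\min_{k\leq n}\phi_{k}$ as its width. Put
\begin{equation}
h=H_{n-1}(\tau),\qquad T=2\tau+1-H(h+\tau).
\end{equation}

\textit{Theorem.} Suppose that
\begin{equation}
\label{main}
\gamma:=H_{n}(2\tau)-h-\tau-w>0.
\end{equation}
Then there is an orbit $P$ of period $T$ on which the cluster fires in
unison and oscillator $N$ fires a time $\tau$ later. All small
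$\delta>0$ satisfy
\begin{equation}
\label{delta}
H(H_{n-1}(\tau+\delta)+\tau)<1,\qquad U(T-\delta)+\eps>1.
\end{equation}
For every $\delta\in(0,\tau]$ satisfying (\ref{delta}) there is an open
set $V$ of quiet states, containing those of $P$, with the following
properties.

(a) $P$ is \textit{linearly unstable}. From every state of $V$ with
$x>0$, the width grows by a factor of at least $\mu^{n}$ per cycle
until $x\geq\delta$.

(b) $P$ is an \textit{attractor}. Every state in the nonempty open set
of quiet states with
\begin{equation}
\label{funnel}
\tau<\phi_{N}-\phi_{k}<\tau+w\quad\text{for all }k\leq n
\end{equation}
lands on $P$ in finite time.

(c) $P$ is \textit{remote from its basin volume} if, in addition,
(\ref{delta}) holds for $\delta=\tau$ and $g=H_{n-2}(\tau)+\tau$
satisfies
\begin{equation}
\label{barrier}
\mu^{n-2}\tau+H(g)-g>\tau+w.
\end{equation}
Then, taking $\delta=\tau$, every trajectory that starts in $V$ with
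$x>0$ eventually leaves $V$ forever. Almost all of $V$ lies outside
the basin of $P$ and inside the basin of another Milnor attractor.

We first construct the \textit{orbit}. By (\ref{main}),
$h+\tau<1-w$. Hence $2\tau<H(h+\tau)<1$ and $2\tau<T<1$. The first
inequality in (\ref{late}) gives $T-\gamma\geq2\tau+1-H_{n}(2\tau)$,
and the second then gives $H_{n}(T-\gamma)=1$, that is,
$U(T-\gamma)+\eps\geq1$. This proves (\ref{delta}) for small $\delta$.

Let $Z(s)$ be the state in which the cluster has just fired in unison,
no other pulse is in transit, and $\phi_{N}=s$. Start there at time
$0$, and suppose that
\begin{equation}
\label{caught}
s+\tau<1,\qquad H_{n}(s+\tau)=1.
\end{equation}
At time $\tau$ the cluster jumps to $h$ and oscillator $N$ fires. At
time $2\tau$ the cluster jumps to $H(h+\tau)$. The network is then
quiet until the cluster fires at time $T$, in the state $Z(T-\tau)$.
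Since $s=T-\tau$ itself satisfies (\ref{caught}), this state lies on a
periodic orbit $P$. Every $Z(s)$ obeying (\ref{caught}) therefore
lands on $P$.

To prove the \textit{instability} (a), let
$y=\phi_{N}+1+\tau-\max_{k\leq n}\phi_{k}$. Starting from a quiet state
with $y<1$, this is the phase at which oscillator $N$ meets the first
pulse of the cluster. The quiet states of $P$ have $x=0$ and $y=T$, and
we define
\begin{equation}
V=\{\text{quiet states with }x<\delta,\ T-\delta<y<1\}.
\end{equation}
Start in $V$. Since $x<\tau$, the whole cluster fires before any pulse
arrives. Let $i$ be the first to fire, at time $t_{i}$, and $j$ the
last, at $t_{j}=t_{i}+x$. Since $y<1$ and $H_{n}(y)=1$, oscillator $N$
fires at some time in $[t_{i}+\tau,t_{j}+\tau]$. It does not matter
which pulse triggers it.

No oscillator fires again up to the time $t_{j}+2\tau$. Indeed, a
member of the cluster receives $n-1$ pulses by $t_{j}+\tau$ and one
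more by $t_{j}+2\tau$, so its phase stays below $1$ by (\ref{delta}).
Oscillator $N$ is at least $\tau$ behind $i$ when it is reset. From
then on $i$ receives every pulse that $N$ receives, and also the pulse
of $N$, so the lag does not shrink and finally exceeds $\tau$. The
state at $t_{j}+2\tau$, which we mark by primes, is therefore quiet and
has $y'<1$.

Now compare $i$ and $j$. At time $t_{j}$ their phases differ by $x$.
Afterwards their inputs agree, except that $j$ receives a pulse at
$t_{i}+\tau$ where $i$ receives one at $t_{j}+\tau$. Postpone the former
to $t_{j}+\tau$, which can only raise $\phi_{j}'$. Both oscillators then
receive the same $n$ subthreshold pulses, and (\ref{expand}) yields
\begin{equation}
\label{growth}
x'\geq\phi_{i}'-\phi_{j}'\geq\mu^{n}x.
\end{equation}
Finally, $\phi_{N}'\geq\tau$ and $\phi_{j}'\leq H(h+\tau)=2\tau+1-T$,
whence $y'\geq T-x'$. So the new state is again in $V$ unless
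$x'\geq\delta$. Iteration proves (a); see \cite{multiplier} for an
explicit multiplier.

To prove the \textit{attraction} (b), start in the set (\ref{funnel}).
Oscillator $N$ fires first, and its pulse finds all other phases in
$(1-w,1)$. The cluster fires in unison, and the state is $Z(\tau)$.

Consider any $Z(s)$ with $\tau\leq s\leq T-\tau$ that violates
(\ref{caught}), so that $H_{n}(s+\tau)<1$. At time $\tau$ the cluster
jumps to $h$ and oscillator $N$ to $H_{n}(s+\tau)$. The latter runs
freely to threshold, and its pulse finds the cluster at the phase
\begin{equation}
\theta=h+\tau+1-H_{n}(s+\tau)\leq1-w-\gamma-(s-\tau),
\end{equation}
where we used (\ref{late}) and (\ref{main}). This pulse is
subthreshold. The cluster fires a time $1-H(\theta)$ later, in the
state $Z(s')$ with $s'=\tau+1-H(\theta)$. From
$H(h+\tau)\leq H(\theta)\leq\theta+w$ we get
\begin{equation}
\label{drift}
s+\gamma\leq s'\leq T-\tau.
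\end{equation}
This step cannot be repeated indefinitely. Hence (\ref{caught})
eventually holds and the trajectory lands on $P$. This proves (b), and
$P$ is an unstable attractor.

The statement (c) on the \textit{basin structure} requires that a
cluster, once torn apart, never forms again. Assume the hypotheses of
(c); they imply $H_{n}(2\tau)<1$. As Wu and Chen observed \cite{WC},
successive firings of an oscillator are then more than $2\tau$ apart.
For in the first interspike interval to violate this, the oscillator
would receive at most one pulse from each other oscillator, and its
phase could not exceed $H_{n}(2\tau)$.

Call $n$ firings, one by each member of the cluster, a \textit{volley}
if they span a time less than $\tau$. We claim that if each firing of a
volley has a predecessor, then these predecessors form a volley.

Let the volley begin at time $t$. Its predecessors occur at times
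$r_{k}<t-\tau$, so their pulses all arrive before $t$. Let $r_{i}$ be the
earliest and $r_{j}$ the latest, and suppose that $r_{j}\geq r_{i}+\tau$.
Then the pulse of $i$ has arrived by $r_{j}$, so during $(r_{j},t)$ every
pulse that reaches $j$ also reaches $i$. Of the $n-2$ pulses sent at the
other times $r_{k}$, say $\ell$ have arrived by $r_{j}$. None of them
arrives before $r_{i}+\tau$, so just after $r_{j}$ we have $\phi_{j}=0$
and $\phi_{i}\geq H_{\ell}(\tau)\geq\mu^{\ell}\tau$. By (\ref{expand}),
the remaining $n-2-\ell$ pulses raise the lead of $i$ to at least
$\mu^{n-2}\tau$, and pulses of oscillator $N$ only increase it. The
pulse of $j$, counted last in case of a tie, arrives no earlier than
$r_{i}+2\tau$. It finds $\phi_{i}\geq g$ and adds at least $H(g)-g$ to
the lead. By (\ref{barrier}), $\phi_{j}<1-\tau-w$ just before $t$.
During $[t,t+\tau)$ at most one pulse arrives, from oscillator $N$, and
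it advances $j$ by at most $w$. So $j$ cannot fire in the volley. This
contradiction proves the claim.

Now start in $V$ with $x>0$. The first firings of the cluster form a
volley. Since interspike intervals exceed $2\tau$, no other volley
contains a first firing. Stepping backwards by the claim, we see that
every volley consists of the $k$th firings for some $k$, and that the
firings of each lower rank form volleys too. But the proof of (a) leads
to a quiet state with $x\geq\tau$ and $y<1$, and the next firings from
such a state span at least $\tau$. Hence there are only finitely many
volleys. Every visit to $V$ is followed by a volley, so the visits to
$V$ cease. Thus the basin of $P$ meets $V$ only within the null set
$x=0$, and almost all of $V$ is attracted elsewhere \cite{limitset}.
The theorem is proved.

It remains to see \textit{how widely the hypotheses hold}. They are
strict inequalities between continuous functions of $\eps$, $\tau$,
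and $U$ (in the $C^{1}$ topology), so they survive small changes of all
three within the model class. For any $N\geq3$ and any $U$, take
$0<\tau<1/2$ and $\eps=1-U(2\tau)$. Then $H_{n-1}(2\tau)=1-w$ and
$H_{n}(2\tau)=1$, so $\gamma\geq(\mu^{n-1}-1)\tau>0$. Unstable attractors
therefore exist on a nonempty open set of $(\eps,\tau)$.

Next fix $U$, $\eps$, $\tau$ and let $N\to\infty$. The map $G=H_{n}$ does
not depend on $N$, while $H_{n-1}\to G$ and $w\to0$. So
$\gamma\to G(2\tau)-G(\tau)-\tau$. As $G$ has slope greater than one
until it reaches $1$, this limit is positive if $G(\tau)+\tau<1$.
Consequently all sufficiently large networks have unstable attractors
whenever
\begin{equation}
\label{region}
0<\tau<1/2,\qquad 0<\eps<U(1-\tau)-U(\tau).
\end{equation}
Moreover $\ln\mu\geq\kappa\eps/n$ with $\kappa=\min(-U''/U'^{2})>0$, so
(\ref{barrier}) holds for large $N$. The other hypotheses of (c) hold
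for large $N$ if $G(2\tau)+\tau<1$ and $U(1-G(\tau))+\eps>1$. For every
$U$ and $\eps$ both are true when $\tau$ is small, because
$U(1-u)+U(u)>1$ at $u=G(0)=U^{-1}(\eps)$.

Finally, take the parameters of \cite{TWG}: $\eps=0.2$, $\tau=0.15$,
and $U(\phi)=\frac{1}{3}\ln(1+\phi/c)$ with $c=1/(e^{3}-1)$. A
subthreshold pulse multiplies $\phi+c$ by $\mu=e^{0.6/n}$. With
$q=e^{0.6}$ and $\nu=1-1/\mu$ we have $w=(1+c)\nu$ and
\begin{equation}
\begin{split}
\gamma&=(q-1)\tau-\nu\,[1+c-q(\tau+c)]\\
&>0.1233-0.6837\,\nu.
\end{split}
\end{equation}
For $N\geq5$ we have $\nu<0.14$, so (a) and (b) apply. This matches the
simulations of \cite{TWG}, where unstable attractors first appear at
$N=5$. For $N\geq6$ we have $\nu<0.1131$ and $\mu<1.13$, hence
\begin{align*}
H(H_{n-1}(2\tau)+\tau)&=q(2\tau+c)+\mu\tau-c<0.76,\\
H(h+\tau)&=q(\tau+c)+\mu\tau-c<0.49.
\end{align*}
Thus $T-\tau>0.66$, and $U(0.66)>0.8$ gives (\ref{delta}) for
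$\delta=\tau$. The left side of (\ref{barrier}) minus its right side is
\begin{multline}
(q-1)\tau-\nu\,[1+c-\tau+q(\tau-c)]+\nu^{2}(\mu\tau-qc)\\
>0.1233-1.0803\,\nu>0.
\end{multline}
So the entire theorem holds for every $N\geq6$, including the sizes
$N=6$ and $N=100$ studied in \cite{TWG}.

Several ingredients come from earlier work. The mechanism,
synchronization by suprathreshold pulses and splitting by subthreshold
ones, was identified in \cite{TWG}. One-dimensional firing maps go back
to \cite{MS,EPG}, and the greater effect of late pulses is used in
\cite{EPG,WC}. The closest result to (a) and (b) is that of
\cite{BES1}. As we recall it, that work also uses an orbit with $N-1$
synchronized oscillators, and we claim no novelty for this choice.
Kirst and Timme \cite{KT} work with quiet states and bound the
splitting of a pair by the minimal slope of $H$; the comparison
(\ref{growth}) does this for a cluster of any size. For four
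oscillators, Refs.\ \cite{BES2,KT} exhibit two unstable attractors that
lie in each other's basins, in the sense that almost every small
perturbation of one leads to the other. Part (c) covers arbitrarily
large networks, but it does not identify the attractor reached after
the switch. It is related in spirit to the theorem of Wu and Chen
\cite{WC} that complete synchrony cannot be reached from unequal phases
when $U(2\tau)+\eps<1$.

In summary, under the single condition (\ref{main}), the estimates
$x'\geq\mu^{n}x$ and $s'\geq s+\gamma$ show that one and the same
periodic orbit repels almost all of its neighbors and absorbs an open
set of states. Under the hypotheses of (c), an arbitrarily small
perturbation that splits the cluster removes the network from this
orbit permanently.

\begin{thebibliography}{11}

\bibitem{Milnor}J. Milnor, Commun. Math. Phys. \textbf{99}, 177 (1985).
The basin of a closed set consists of the initial states whose
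$\omega$-limit sets it contains. The set is an attractor if its basin
has positive volume and no smaller closed set has the same basin up to
a null set. The closure of a periodic orbit on which an open set lands
has both properties.

\bibitem{TWG}M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett.
\textbf{89}, 154105 (2002); Chaos \textbf{13}, 377 (2003).

\bibitem{MS}R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math.
\textbf{50}, 1645 (1990).

\bibitem{EPG}U. Ernst, K. Pawelzik, and T. Geisel, Phys. Rev. Lett.
\textbf{74}, 1570 (1995); Phys. Rev. E \textbf{57}, 2150 (1998).

\bibitem{AT}P. Ashwin and M. Timme, Nonlinearity \textbf{18}, 2035
(2005). In their terminology, (c) says that $P$ has a local basin of
measure zero.

\bibitem{BES1}H. Broer, K. Efstathiou, and E. Subramanian, Nonlinearity
\textbf{21}, 13 (2008). This paper and \cite{BES2} are described from
memory. No step of our proof relies on them.

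\bibitem{multiplier}Let one member of the cluster lead all the others
by $x$, a pattern that is reproduced in each cycle. At time
$t_{j}+\tau$ the two phases are $H_{n-1}(\tau+x)$ and
$H_{n-2}(H(\tau-x)+x)$. Both then receive the pulse of oscillator $N$
at phase $h+\tau+O(x)$. So $x'=\lambda x+o(x)$ with
$\lambda=H'(h+\tau)H_{n-1}'(\tau)[2-1/H'(\tau)]>1$. For the six
oscillators of \cite{TWG}, $\lambda=e^{0.6}(2-e^{-0.12})\approx2.03$.
Perturbing only at quiet instants is no restriction. A small phase
perturbation that splits the cluster between any two events of $P$
leaves the pulses in transit unchanged, and so leads to a state of $V$
with $x>0$.

\bibitem{WC}W. Wu and T. Chen, Nonlinearity \textbf{20}, 789 (2007);
see also arXiv:0810.4798.

\bibitem{limitset}Under the hypotheses of (c), each oscillator has at
most one pulse in transit. States thus lie in the compact disjoint
union of the boxes $[0,1]^{N}\times[0,\tau]^{S}$, where $S$ is the set
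of senders, and $V$ is open in this space. A trajectory that stays
close to $P$ enters $V$ whenever the pulse of oscillator $N$ arrives,
because $H(h+\tau)<1$. So a trajectory whose visits to $V$ cease is not
in the basin of $P$. The other attractor is the likely limit set
\cite{Milnor} of $V$. To construct it, remove from the space every open
set that misses $\omega(z)$ for almost all $z\in V$. Countably many of
these sets have the same union. Hence the remainder $\Lambda$ is the
smallest closed set containing $\omega(z)$ for almost all $z\in V$, and
is therefore a Milnor attractor. It is disjoint from $V$, which is among
the removed sets. It need not be a single periodic orbit.

\bibitem{KT}C. Kirst and M. Timme, Phys. Rev. E \textbf{78}, 065201
(2008).

\bibitem{BES2}H. Broer, K. Efstathiou, and E. Subramanian, Nonlinearity
\textbf{21}, 1385 (2008).

\end{thebibliography}
\end{document}
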